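\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\def\P{\mathcal{P}}
\def\A{\mathcal{A}}
\def\C{\mathcal{C}}
\def\HH{\mathcal{H}}
\def\OO{\mathcal{O}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\one{\mathbf{1}}
\def\vol{\operatorname{vol}}
\def\conv{\operatorname{conv}}
\def\dist{\operatorname{dist}}
\def\inte{\operatorname{int}}

\begin{document}

\title{The geometric features that a convex neural code\\ with auxiliary neurons can determine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A neural code records only which neurons fire together. If the receptive fields are open and convex, the code still determines the homotopy type of the region they cover. Curto, Itskov, Veliz-Cuba and Youngs asked what other features of a stimulus space can be inferred from a code. We answer this for a population with open convex receptive fields in a cube, under the convention that the code may also record finitely many auxiliary neurons, which fix coordinates and may respond to extra stimulus dimensions. We call a feature {\it inferable} if some finite list of conditions on the neural ideal forces every convex realization, in every dimension, to retract projectively onto an arrangement with that feature, and allows all such arrangements. We prove that the inferable features are exactly those that an algorithm can verify in the limit from approximations to the receptive fields, that is, the $\Sigma^0_2$ classes. In particular, a single code determines the exact shape of an arrangement in this sense if and only if the arrangement is computable. For a fixed cube and population size, the total number of neurons needed is, up to constant factors, the logarithm of the length of the shortest program describing the feature.
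\end{abstract}

\tableofcontents

\section{Introduction}

A place cell fires when an animal is in a particular, roughly convex, part of its environment. An experimenter can draw this region by watching both the spikes and the animal. The rest of the brain has only the spikes. Whatever it learns from them about the space of stimuli must be present in the patterns of activity themselves. This observation led Curto, Itskov, Veliz-Cuba and Youngs \cite{ring} to introduce the neural ideal, and to pose the following problem.
\medskip

\noindent{\bf Question:} {\it Which features of a stimulus space can be recovered, at least in principle, from a combinatorial code whose receptive fields are convex but otherwise unknown?}
\medskip

\noindent Several such features are known. The code determines the homotopy type of the covered region \cite{gap}, it gives lower bounds on the dimension \cite{ring,jeffs}, and it can show that no convex receptive fields exist \cite{whatmakes,signatures}. These results leave open how much more a code can say. Can it say that two receptive fields have the same area? Can it say that a receptive field is exactly round?

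In this paper we characterize the features that a code can express, once two things are allowed. The code may record finitely many {\it auxiliary} neurons along with the population of interest, and those neurons may respond to extra stimulus dimensions. The observer sees the exact code and knows that all receptive fields are open and convex, but does not know the dimension. In this setting the only limit on inference is computational. A feature can be inferred if and only if an algorithm, given better and better drawings of the receptive fields, can verify it in the limit (Theorem~\ref{thm:main}). A program of length $\ell$ costs on the order of $\log\ell$ neurons when the population size and its number of stimulus coordinates are fixed (Theorem~\ref{thm:size}). The exact shapes that a single code can determine are the computable ones (Corollary~\ref{cor:single}). Both questions above thus have the answer yes, in coordinates that the code itself fixes.

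The closest earlier results concern objects with finitely many real parameters. Mn\"ev's theorem \cite{mnev} shows that oriented matroids can express arbitrary semialgebraic conditions. Kunin, Lienkaemper and Rosen \cite{KLR} brought this to neural codes by proving that a uniform oriented matroid is representable if and only if its covectors form a convex code. Adiprasito and Padrol \cite{AP}, following related work of Below, showed that every polytope with algebraic coordinates is projectively equivalent to a face of a projectively unique polytope, and that no other polytopes occur up to projective equivalence. Corollary~\ref{cor:single} is the analogous statement for codes, with computable convex sets in place of algebraic polytopes. In spatial logic, Davis, Gotts and Cohn \cite{DGC} used topological and convexity constraints to distinguish affinely inequivalent planar regions. Davis \cite{davis} showed that contact and convexity define every affinely invariant analytical relation, when the dimension is fixed and alternating quantifiers over regions are permitted. A code has neither of these resources. The form of our theorem, in which finite presentations capture all effective ones after an enlargement, is modeled on the theorems of Higman \cite{higman} and Matiyasevich \cite{mat}.

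The paper is arranged as follows. Section~\ref{sec:background} reviews convex codes and defines what it means to infer a feature. Section~\ref{sec:results} states the characterization and gives examples. Section~\ref{sec:write} shows how to turn a program into conditions on a neural ideal, and Section~\ref{sec:converse} shows that such conditions can express nothing more. The longer proofs are collected in the Appendix.

\section{Background \& Motivation}\label{sec:background}

\subsection{Preliminaries}

A {\it neural code} on $n$ neurons is a set $\C\subseteq\{0,1\}^n$. A {\it convex realization} of $\C$ in $\RR^d$ consists of a stimulus space $X\subseteq\RR^d$ and convex sets $U_1,\ldots,U_n\subseteq X$, open in $\RR^d$, such that $\C$ is the set of membership patterns of the points of $X$. The $U_i$ are the {\it receptive fields}, and may be empty or unbounded. A code is {\it convex} if it has such a realization.

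A {\it pseudo-monomial} in $\mathbb{F}_2[x_1,\ldots,x_n]$ is a product $\prod_{i\in\sigma}x_i\prod_{j\in\tau}(1-x_j)$ with $\sigma\cap\tau=\emptyset$. Each word $v\in\{0,1\}^n$ has an indicator pseudo-monomial $\rho_v$, and the {\it neural ideal} is $J_\C=\langle\rho_v\mid v\notin\C\rangle$. By \cite[Section 4]{ring}, in any realization
$$\prod_{i\in\sigma}x_i\prod_{j\in\tau}(1-x_j)\in J_\C\quad\Longleftrightarrow\quad\bigcap_{i\in\sigma}U_i\subseteq\bigcup_{j\in\tau}U_j,$$
where the empty intersection is $X$. We adapt the following term from \cite{signatures}.

\begin{definition}
A {\it signature} on $n$ neurons is a pair $(\Sigma^+,\Sigma^-)$ of sets of pseudo-monomials. A code $\C\subseteq\{0,1\}^n$ {\it has} this signature if $\Sigma^+\subseteq J_\C$ and $\Sigma^-\cap J_\C=\emptyset$.
\end{definition}

\noindent A signature is a finite list of receptive field relationships that hold and a finite list that fail. It can be checked from the canonical form of $J_\C$. By using all the $\rho_v$, a signature can specify a single code.

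\subsection{What a code cannot determine}

A {\it projective map} on a convex set $Y$ is a map $p\mapsto a(p)/b(p)$, where $a$ is an affine map and $b$ is an affine function that is positive on $Y$. Such maps send segments to segments or points.

Three changes to a realization are invisible in its code. We may apply an injective projective map. We may add an irrelevant dimension, replacing each $U_i$ by $U_i\times\RR$. We may also {\it crop}, by intersecting everything with an open convex set that contains a point for each codeword.

Because of the first two changes, a code can at best determine an arrangement up to projective coordinates and extra dimensions. Because of the third, it cannot determine the outer boundary of the arrangement. To have its exact shape determined, a population must be surrounded by other neurons. Our definitions make room for these ambiguities.

\subsection{Retracts and inferable features}

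Fix $k,m\geq1$, and let $Q=(0,1)^k$. An {\it arrangement} is a tuple $K=(K_1,\ldots,K_m)$ of open convex subsets of $Q$, possibly empty. Let $\A$ be the set of all arrangements. A {\it feature} is any subset $\P\subseteq\A$. Properties of the covered stimulus space $K_1\cup\cdots\cup K_m$ are special cases.

To fix coordinates we use four {\it reference neurons} for each axis. Put $M=m+4k$, and let $K_{m+1},\ldots,K_M$ always denote the slabs
$$\{y\in Q\mid (l-1)/4<y_j<l/4\},\qquad 1\leq j\leq k,\quad 1\leq l\leq4.$$
All neurons after the first $m$, including these, are called {\it auxiliary}.

\begin{definition}
A convex realization $U_1,\ldots,U_n$ in $\RR^d$, with $n\geq M$, {\it retracts onto} $K\in\A$ if there are projective maps $s:\overline Q\to\RR^d$ and $\pi:\conv(U_1\cup\cdots\cup U_M)\to\RR^k$ such that
$$s(K_i)\subseteq U_i\quad\text{and}\quad\pi(U_i)\subseteq K_i\quad\text{for all } i\leq M,\qquad\text{and}\qquad\pi\circ s=\mathrm{id}\ \text{ on } Q.$$
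\end{definition}

\noindent The composition is defined because $Q$ is the convex hull of the slabs. The conditions imply that $\pi(U_i)=K_i=Q\cap s^{-1}(U_i)$, so $K$ is both a shadow and a cross-section of the realization. They also imply that $U_1\cup\cdots\cup U_m$ deformation retracts, along straight lines, onto a projective copy of $K_1\cup\cdots\cup K_m$. This strengthens the homotopy equivalence supplied by the Nerve theorem.

\begin{lemma}\label{lem:unique}
A realization retracts onto at most one arrangement.
\end{lemma}

\begin{proof}
Suppose it retracts onto $K$ via $s,\pi$ and onto $K'$ via $s',\pi'$. The projective map $h=\pi'\circ s$ sends each slab into itself. By continuity, $h_j(y)=y_j$ whenever $y_j\in\{\frac14,\frac12,\frac34\}$. On a segment parallel to the $j$th axis, $h_j$ is therefore a fractional linear function of $y_j$ with three fixed points. Hence $h$ is the identity and $K_i\subseteq K_i'$. The reverse inclusion follows by symmetry.
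\end{proof}

\begin{definition}
A signature on $n\geq M$ neurons {\it defines} the feature $\P$ if
\begin{itemize}
\item[(a)] every convex realization, in any dimension, of any code with this signature retracts onto a member of $\P$; and
\item[(b)] every member of $\P$ is obtained in this way.
\end{itemize}
A feature is {\it inferable} if some signature defines it. We write $n(\P)$ for the least number of neurons in such a signature.
\end{definition}

\noindent By (a), an observer who finds the signature in the neural ideal may conclude that the feature is present. By (b), the signature implies nothing stronger about the arrangement.

\section{A characterization of the inferable features}\label{sec:results}

\subsection{Basic computability background}

We give $\A$ the metric $\dist(K,K')=\sum_{i\leq m}\vol(K_i\,\triangle\,K_i')$, which makes it compact. An arrangement is {\it rational} if each field is the interior of a polytope with rational vertices, or is empty. A {\it rational ball} is an open ball in $\A$ with rational center and radius. An arrangement is {\it computable} if an algorithm produces rational arrangements approximating it to any requested accuracy. A subset of $\A$ is {\it effectively closed} if its complement is the union of a computably enumerable (c.e.) family of rational balls.

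\begin{definition}
A {\it description} of a feature $\P$ is a program that enumerates pairs $(t,\OO)$, with $t\geq0$ an integer and $\OO$ a rational ball, such that
$$\P=\bigcup_t\P_t,\qquad\text{where}\qquad\P_t=\A\setminus\bigcup\{\OO\mid (t,\OO)\text{ is enumerated}\}.$$
A feature is {\it verifiable in the limit}, or $\Sigma^0_2$, if it has a description. We write $\ell(\P)$ for the least length of a description, as a binary program for a fixed optimal universal machine.
\end{definition}

\noindent The name comes from learning theory \cite{kelly}. An observer who can measure $K$ ever more accurately tries the hypotheses $K\in\P_0$, $K\in\P_1,\ldots$ in turn, moving on whenever the current one is refuted. The observer eventually stops moving exactly when $K\in\P$.

We use some standard facts about effectively compact computable metric spaces \cite{BP,pauly}. Examples are $\A$, closed rational boxes, the nonempty compact convex subsets of such a box with the Hausdorff metric, and finite products of these. In such spaces, $\{F\geq0\}$ is effectively closed when $F$ is computable. Effectively closed sets are preserved, uniformly, by finite unions and intersections, by $\exists$ and $\forall$ over such spaces, and by computable images. A point is computable if and only if its singleton is effectively closed.

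\subsection{Main results}

Throughout, $k,m\geq1$ are fixed, receptive fields are open and convex, and auxiliary neurons and extra dimensions are allowed as in Section~\ref{sec:background}.

\begin{theorem}\label{thm:main}
A feature $\P\subseteq\A$ is inferable if and only if it is verifiable in the limit.
\end{theorem}

\begin{theorem}\label{thm:size}
There are constants $c$ and $N$, depending only on $k$ and $m$, such that every inferable feature satisfies
$$c^{-1}\log(2+\ell(\P))\ \leq\ n(\P)\ \leq\ c\log(2+\ell(\P)).$$
The upper bound is met by a signature for which all the realizations needed in (b) can be taken in $\RR^N$.
\end{theorem}

\begin{corollary}\label{cor:single}
Let $K\in\A$. There is a convex code, all of whose convex realizations retract onto $K$, if and only if $K$ is computable.
\end{corollary}

\noindent The proofs are completed in Section~\ref{sec:finish}.

\subsection{Examples}

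\noindent{\bf Metric features.} The following are all verifiable in the limit, and hence inferable: the fields have equal volumes; they are congruent; they are balls of a common radius; they cover exactly half the volume of $Q$. Lengths and volumes here refer to the coordinates fixed by the reference neurons.
\medskip

\noindent{\bf A round receptive field.} Let $k=2$ and $m=1$, and let $K_1$ be a disc with rational center and radius. By Corollary~\ref{cor:single}, there is a convex code such that in every convex realization $U_1$ has an exact ellipse as a cross-section. This code has no realization by polytopes. Bukh and Jeffs \cite{BJ} proved that a code realized by bounded open convex sets in the plane is also realized by polygons. So this code has no planar realization, and extra dimensions cannot be avoided in Corollary~\ref{cor:single}.
\medskip

\noindent{\bf A feature that cannot be inferred.} Let $k\geq2$. The feature ``$K_1$ is the interior of a polytope'' is inferable, being the union over $t$ of the effectively closed sets on which $t$ vertices suffice. These sets are nowhere dense, and their union is dense. If the complementary feature were a countable union of closed sets, those would also be nowhere dense, contradicting Baire's theorem. Thus ``$K_1$ is not the interior of a polytope'' is not inferable.
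\medskip

These are statements about what is possible in principle. The auxiliary neurons are designed for the feature at hand, and we make no claim about noisy codes. The dimension $N$ that we obtain is large, and we do not know whether $N=k+1$ suffices for $k\geq2$.

\section{How to write a feature into the neural ideal}\label{sec:write}

A codeword compares different neurons at a single stimulus. To describe a shape, we need to compare one neuron at different stimuli. We first force exact coordinates on the stimulus space, and then use extra dimensions to hold several stimuli at once. This gives a small language of rules, in which we can simulate any program:
$$\text{program}\ \longrightarrow\ \text{c.e. set of clauses}\ \longrightarrow\ \text{finite system of rules}\ \longrightarrow\ \text{signature}.$$

\subsection{A code that forces half-spaces}\label{sec:half}

Let $D\geq3$, and fix $\lambda\in\RR^D$ with positive, rationally independent coordinates. Take as stimulus space the hyperplane $\{z\mid\langle\lambda,z\rangle=1\}$. Let $\HH_{D,T}$ be the code of the following {\it model} fields: the whole hyperplane, and the half-spaces $\{\langle a,z\rangle>0\}$ for all nonzero $a\in\ZZ^D$ with $|a|_\infty\leq2T$.

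In an arbitrary convex realization of $\HH_{D,T}$ we denote the corresponding fields by $X$ and $H_a$. Note that $X$ is then open and convex. It is convenient to place $\RR^d$ at height one in $\RR^{d+1}$, and to use the same symbol for a field and for the open cone over it. Put $\Gamma=\RR^D_{\geq0}\setminus\{0\}$.

\begin{proposition}\label{prop:half}
Let $\mathcal N\subset\ZZ^D\setminus\{0\}$ be finite. If $T$ is large enough, then for every convex realization of $\HH_{D,T}$, in any $\RR^d$, there are linear maps $\Phi:\RR^{d+1}\to\RR^D$ and $S:\RR^D\to\RR^{d+1}$ with $\Phi S=\mathrm{id}$ such that, for all $a\in\mathcal N$:
\begin{itemize}
\item[(i)] $\langle a,\Phi p\rangle>0$ for every $p\in H_a$;
\item[(ii)] for every $z\in\Gamma$ we have $Sz\in X$, and $Sz\in H_a$ if and only if $\langle a,z\rangle>0$.
\end{itemize}
Moreover, (ii) holds for every right inverse of $\Phi$ sufficiently close to $S$.
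\end{proposition}

\noindent The proof is in Section~\ref{app:half}. As in \cite{KLR}, we start by separating opposite fields by hyperplanes. The difficulty is that there may be a gap between $H_a$ and $H_{-a}$, so these hyperplanes need not obviously have the incidences of the model. We rule this out by counting sets around an inscribed disc.

\subsection{Systems of rules}

\begin{definition}
Let $A_1,\ldots,A_g$ be unknown open convex sets, with $A_i\subseteq\RR^{q_i}$. An {\it atom} in the variables $x\in\RR^p$ is a statement $\alpha(x)>0$ or $\gamma(x)\in A_i$, where $\alpha$ is a rational affine function and $\gamma$ is a rational affine map. A {\it rule} asserts that a given Boolean combination of atoms holds for all $x\in\RR^p$. A {\it system} consists of finitely many rules, in which every unknown appears, and a list of unknowns that must be nonempty. Its {\it skeleton} is the set of all $\alpha$ and $\gamma$ that occur in it.
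\end{definition}

\begin{proposition}\label{prop:compile}
Consider a system with $g$ unknowns. Suppose that in each solution the first $M$ unknowns are an arrangement in $\A$ followed by the reference slabs, and let $\P$ be the set of arrangements that occur. Then $\P$ is defined by a signature on at most $cg$ neurons, and the realizations in (b) can be taken in $\RR^N$. Here $c$ and $N$ depend only on the skeleton.
\end{proposition}

\noindent The proof is in Section~\ref{app:compile}.

\subsection{From programs to rules}

Two small systems supply all the arithmetic we need. The first is
\begin{equation}\label{eq:Pi}
(0,y)\in\Pi\Leftrightarrow y>0,\qquad (x,y)\in\Pi\Leftrightarrow(2x,4y)\in\Pi\Leftrightarrow(x+1,y+2x+1)\in\Pi.
\end{equation}
A solution agrees with $\{y>x^2\}$ over every dyadic $x$. Open convex sets that agree on a dense set are equal, so $\Pi=\{y>x^2\}$ is the only solution. The second system is
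\begin{equation}\label{eq:Theta}
0\leq x\leq1\Rightarrow\big((x,y)\in\Theta\Leftrightarrow y>x\big),\qquad (x,y)\in\Theta\Leftrightarrow(x+1,y+2x+1)\in\Theta.
\end{equation}
Its only solution is the region above the polygonal line through the points $(j,j^2)$, $j\in\ZZ$. Thus $\Theta=\{y>x^2+\theta(x)\}$, where $\theta$ has period $1$ and equals $x-x^2$ on $[0,1]$. The function $\theta$ vanishes on $\ZZ$ and satisfies $\dist(x,\ZZ)\leq2\theta(x)$.

A subset of $\RR^p$ is {\it effectively open} if it is the union of a c.e. family of rational open boxes.

\begin{lemma}\label{lem:open}
Let $O\subseteq\RR^p$ be effectively open. In the presence of \eqref{eq:Pi} and \eqref{eq:Theta}, a statement ``$\varphi(x)$ for all $x\in O$,'' with $\varphi$ a Boolean combination of atoms, is equivalent to a rule. The additional variables and atoms in this rule depend only on $O$.
\end{lemma}

\noindent The proof is in Section~\ref{app:open}.

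A single convex set can store infinitely many bits. For $j\geq0$, let $I_j$ be the open square with center $(j,j^2)$ and half-width $1/(10(j+1))$. On $I_j$, the affine function $y-2ix+i^2$ differs from $(i-j)^2$ by less than $(1+|i-j|)/5$. It is therefore below $\frac15$ on $I_i$ and above $\frac35$ on every other $I_j$. Consequently,
\begin{equation}\label{eq:bits}
\text{the convex hull of any family of the squares $I_j$ is open and misses all the other squares.}
\end{equation}

A {\it literal} is a Boolean variable $b_j$ ($j\geq0$), its negation, or a statement ``$\beta\subseteq A_i$'' or ``$\beta\cap A_i=\emptyset$,'' where $\beta$ is a nonempty rational open box. A {\it clause} is a finite nonempty disjunction of literals.

\begin{lemma}\label{lem:clauses}
Given a c.e. set of clauses in finitely many unknown sets, there is a system with three more unknowns whose solutions restrict to exactly those tuples of open convex sets for which some truth assignment satisfies all the clauses.
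\end{lemma}

\begin{proof}
By the usual splitting with fresh Boolean variables, and by repeating literals, we may assume that every clause has three literals. Add $\Pi$ and $\Theta$ with their rules, and an unknown $V\subseteq\RR^2$. Replace $b_j$ by ``$I_j\subseteq V$'' and $\neg b_j$ by ``$I_j\cap V=\emptyset$.'' A satisfying assignment gives a suitable $V$ by \eqref{eq:bits}. Conversely, a suitable $V$ gives a satisfying assignment if we declare $b_j$ true exactly when $I_j\subseteq V$.

Each literal now says that all points $x$ of a box satisfy a condition $\varphi(x)$ of the form $x\in A$ or $x\notin A$. A clause with boxes $\beta_1,\beta_2,\beta_3$ holds if and only if
$$\varphi_1(x_1)\vee\varphi_2(x_2)\vee\varphi_3(x_3)\quad\text{for all }(x_1,x_2,x_3)\in\beta_1\times\beta_2\times\beta_3.$$
There are finitely many triples $(\varphi_1,\varphi_2,\varphi_3)$. For each of them, the union of the corresponding product boxes is effectively open, and Lemma~\ref{lem:open} applies.
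\end{proof}

We apply this to one fixed set of clauses, which reads a program from a convex set and tests the arrangement against it. The program is written into that set by a binary counter, and this accounts for the logarithm.

\begin{proposition}\label{prop:program}
Every feature with a description of length $\ell$ arises, as in Proposition~\ref{prop:compile}, from a system with $M+O(\log(2+\ell))$ unknowns whose skeleton depends only on $k$ and $m$.
\end{proposition}

\noindent The proof is in Section~\ref{app:program}.

\section{Why nothing else can be inferred}\label{sec:converse}

\subsection{A Lebesgue number for convex covers}

We would like to write the set of realizations of a code as a countable union of compact sets. The obstacle is that a limit of open covers need not be a cover. The next lemma shows that convexity removes this obstacle, provided that no nonempty intersection collapses. Write $\delta_j(p)=\dist(p,\RR^d\setminus U_j)$. A maximum over no indices is taken to be $0$.

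\begin{lemma}\label{lem:lebesgue}
Let $\{U_j\}_{j\in\tau}$ be finitely many open convex sets whose union has diameter at most $R$. Suppose every nonempty intersection of them contains an open ball of radius $\varepsilon$. If they cover the closed ball of radius $r>0$ about $p$, then $\max_{j\in\tau}\delta_j(p)\geq\varepsilon r/R$.
\end{lemma}

\begin{proof}
We use a map familiar from proofs of the Nerve theorem. For nonempty $\sigma\subseteq\tau$ with $\bigcap_{j\in\sigma}U_j\neq\emptyset$, let $q_\sigma$ be the center of an $\varepsilon$-ball in this intersection. For $x$ in the closed ball about $p$, put
$$\mu_\sigma(x)=\max\Big\{0,\ \min_{j\in\sigma}\delta_j(x)-\max_{j\in\tau\setminus\sigma}\delta_j(x)\Big\},\qquad f(x)=\frac{\sum_\sigma\mu_\sigma(x)q_\sigma}{\sum_\sigma\mu_\sigma(x)}.$$
The set of indices maximizing $\delta_j(x)$ has positive weight, so $f$ is defined and continuous. Every $\sigma$ of positive weight contains each maximizing index $j$. For such a $j$, the set $U_j$ therefore contains both $x$ and the $\varepsilon$-ball about $f(x)$.

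If $f(x)=p$ for some $x$, we are done, since $r\leq R$. Otherwise, Brouwer's theorem gives a fixed point of $x\mapsto p-r(f(x)-p)/|f(x)-p|$. At that point $p=(1-\eta)x+\eta f(x)$, with $\eta=r/|f(x)-x|\geq r/R$. By convexity, $U_j$ contains the ball of radius $\eta\varepsilon$ about $p$.
\end{proof}

For a code $\C$ on at least $M$ neurons, let $\P(\C)$ be the set of arrangements onto which some convex realization of $\C$ retracts.

\begin{proposition}\label{prop:converse}
The feature $\P(\C)$ is verifiable in the limit, and a description of it can be computed from $\C$.
\end{proposition}

\noindent The proof is in Section~\ref{app:converse}. Since the proposition applies to each code separately, using arbitrary finite sets of codes in place of signatures would give no new features.

\subsection{Proof of the main results}\label{sec:finish}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:size}]
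If $\P$ is verifiable in the limit, Propositions~\ref{prop:program} and~\ref{prop:compile} give a signature defining it, with the stated bounds on the number of neurons and the dimension.

Conversely, suppose a signature on $n$ neurons defines $\P$. By Lemma~\ref{lem:unique}, $\P$ is the union of the sets $\P(\C)$ over the finitely many codes with that signature. By Proposition~\ref{prop:converse}, a description of $\P$ can be computed from the signature. There are $3^n$ pseudo-monomials, so the signature is specified by $2\cdot3^n$ bits. Hence $\ell(\P)=O(3^n)$, which is the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
If $K$ is computable, then $\{K\}$ is effectively closed, so some signature defines it. By (b) there is a convex code with this signature, and by (a) all its convex realizations retract onto $K$. Conversely, such a code has $\P(\C)=\{K\}$ by Lemma~\ref{lem:unique}. By Proposition~\ref{prop:converse}, $\{K\}$ is a union of effectively closed sets. One of them equals $\{K\}$, so $K$ is computable.
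\end{proof}

\section{Appendix: Proofs}

\subsection{Proof of Proposition~\ref{prop:half}}\label{app:half}

We begin with a fact about the plane.

\begin{lemma}\label{lem:eight}
Suppose eight open convex sets in the plane cover the boundary of a closed triangle $\Delta$, and each point of $\Delta$ lies either in none of them or in at least three. Then the set $Z$ of uncovered points of $\Delta$ has empty interior.
\end{lemma}

\begin{proof}
The set $Z$ is compact and lies in the interior of $\Delta$. Suppose it contains a disc, and take an open disc in $Z$ of largest radius. Let $Y$ be the set of points of its boundary circle that lie in the closure of $\Delta\setminus Z$. Then $Y$ is not contained in an open semicircle, since otherwise the disc could be shifted and enlarged.

Each $y\in Y$ lies in the closure of at least three of the sets. These sets are convex and miss the disc, so they lie strictly beyond the tangent line at $y$. In particular, no set serves two points of $Y$. Hence $|Y|\leq2$, and $Y$ consists of two antipodal points. The line through the center parallel to the two tangents misses the six sets just found. It meets the boundary of $\Delta$ at a point that lies in three further sets. This requires nine sets, a contradiction.
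\end{proof}

Now fix a convex realization of $\HH_{D,T}$. Every pattern of membership that occurs in the model occurs in the realization, and conversely. The fields $H_a$ and $H_{-a}$ are nonempty and disjoint, so there is a linear function $f_a$ on $\RR^{d+1}$ that is positive on $H_a$ and negative on $H_{-a}$. We choose these so that $f_{-a}=-f_a$ and $f_a$ depends only on the ray of $a$. Call a nonzero integer vector {\it short} if $|a|_\infty\leq T$.

Let $a,b$ be short and linearly independent, and put $c=-a-b$. Call a triangle in $\RR^d$ {\it admissible} for $a,b$ if its vertices lie in
$$H_a\cap H_{-b}\cap H_{-c},\qquad H_{-a}\cap H_b\cap H_{-c},\qquad H_{-a}\cap H_{-b}\cap H_c,$$
respectively. These three open sets are nonempty, because $a,b,\lambda$ are linearly independent. The edges of an admissible triangle lie in $H_{-a}$, $H_{-b}$ and $H_{-c}$. Each of these sets misses the opposite vertex, so the triangle is nondegenerate.

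\begin{lemma}\label{lem:pencil}
The function $f_{a+b}$ is a combination of $f_a$ and $f_b$ with positive coefficients. Every admissible triangle contains exactly one point where $f_a=f_b=0$, and this point lies in the closure of $H_a$.
\end{lemma}

\begin{proof}
Consider the eight fields $H_{\pm a},H_{\pm b},H_{\pm c},H_{\pm(a-b)}$. In the model, a point of their union lies in at least three of them. It also lies in $H_a\cup H_b\cup H_c$ and in $H_{-a}\cup H_{-b}\cup H_{-c}$. The same is then true in the realization. By Lemma~\ref{lem:eight}, the uncovered set $Z$ of an admissible triangle has empty interior in its plane. A point of the triangle at which $f_a,f_b,f_c$ are all positive, or all negative, belongs to $Z$. These are open conditions, so there is no such point.

Let $G$ be the $3\times3$ matrix whose rows are the values of $(f_a,f_b,f_c)$ at the three vertices. Its off-diagonal entries are negative. By the Perron--Frobenius theorem, applied to $\mu I-G$ for large $\mu$, the matrix $G$ has a simple real eigenvalue $\eta$ with positive left and right eigenvectors. Scale the left eigenvector $w$ to have sum $1$. At the point $p$ with barycentric coordinates $w$, we have $(f_a,f_b,f_c)=\eta w$. Hence $\eta=0$, and $G$ has rank two.

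Thus $\det G$ vanishes as the vertices range over three nonempty open sets. It therefore vanishes for all triples of points, and $f_a,f_b,f_c$ are linearly dependent. The coefficients of a dependence lie in the kernel of $G$, so they can be taken positive. This proves the first claim. The rank of $G$ shows that $p$ is the only common zero in the triangle, and that $f_a,f_b$ are affine coordinates on its plane.

Finally, the open sector $\{f_b<0,\ f_c<0\}$ at $p$ misses $H_b$ and $H_c$. Its points that lie in the triangle but not in $Z$ must belong to $H_a$. They accumulate at $p$.
\end{proof}

The next step is a version of von Staudt's classical construction of coordinates.

\begin{lemma}\label{lem:staudt}
There is a linear map $\Phi:\RR^{d+1}\to\RR^D$ such that $f_a$ is a positive multiple of $\langle a,\Phi(\cdot)\rangle$ for every short $a$.
\end{lemma}

\begin{proof}
Write $f_i=f_{e_i}$. Every strict sign pattern other than the all-negative one is taken by $(f_1,\ldots,f_D)$, because it occurs in the model. Hence the $f_i$ are linearly independent. Put $\Phi=(f_1,\ldots,f_D)$, and call a short vector {\it standard} if the conclusion holds for it. Short multiples of the $e_i$ are standard, as are negatives of standard vectors. By Lemma~\ref{lem:pencil}, we may rescale $f_2,\ldots,f_D$ so that each $e_1-e_i$ is standard.

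Suppose a short vector $a$ is a sum of two independent standard vectors in two ways, and the two pairs span different planes. By Lemma~\ref{lem:pencil}, $f_a=\langle a',\Phi(\cdot)\rangle$ for a vector $a'$ in the positive span of each pair. So $a$ is standard. For distinct $i,j,l$, this applies in turn to
\begin{align*}
e_i+(-e_j)&=(e_i-e_1)+(e_1-e_j)\qquad(i,j\neq1),\\
(e_i-e_l)+e_j&=(e_j-e_l)+e_i,\\
e_i+e_j&=(e_i+e_j-e_l)+e_l.
\end{align*}
Hence every short $a$ with $|a|_1\leq2$ is standard.

We continue by induction on $|a|_1$, writing $\epsilon_i$ for the sign of $a_i$. If $a$ has at least three nonzero entries, use $a=(a-\epsilon_ie_i)+\epsilon_ie_i$ for two indices $i$ in its support. If $a$ has exactly two nonzero entries, choose $i$ with $|a_i|\geq2$ and $l$ with $a_l=0$. Use the same decomposition together with $a=(a-\epsilon_ie_i+e_l)+(\epsilon_ie_i-e_l)$. Here the first summand has norm $|a|_1$ and three nonzero entries, so it is standard by the case just treated.
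\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:half}]
We make finitely many choices that do not depend on the realization. We take $T$ so large that $\mathcal N$, and all integer vectors involved in these choices, are short. Lemma~\ref{lem:staudt} then gives (i) for every short vector. We will use the following observation finitely many times.
\begin{equation}\label{eq:inside}
\text{If $\langle a,z\rangle>0$ and $T$ is large in terms of $a,z$, then every $p\in X$ with $\Phi p=z$ lies in $H_a$.}
\end{equation}
To see this, choose a closed rational simplicial cone with $z$ in its interior, on which $\langle a,\cdot\rangle$ is positive away from $0$. Let $b_1,\ldots,b_D$ be integer outer normals to its facets. The relation $X\subseteq H_a\cup H_{b_1}\cup\cdots\cup H_{b_D}$ holds in the model, and so in the realization. By (i), $p$ lies in no $H_{b_j}$.

For small $\epsilon>0$, the vectors $e_i-\epsilon(1,\ldots,1)$ lie in $\{\langle\lambda,\cdot\rangle>0\}$ and span a cone containing $\Gamma$ in its interior. Choose thin open rational simplicial cones $O_i$ about these vectors, and an open cone $\Gamma'\supseteq\Gamma$, so that any vectors $w_i\in O_i$ form a basis whose strictly positive span contains $\Gamma'$. The half-spaces defining $O_i$ have a common point in the model. The corresponding fields therefore have a common point $p_i$, and $w_i=\Phi p_i$ lies in $O_i$. Define $S$ by $Sw_i=p_i$. Then $\Phi S=\mathrm{id}$ and $S(\Gamma')\subseteq X$. As $X$ is open, every nearby right inverse also sends the $w_i$, and hence $\Gamma'$, into $X$. We use nothing else about $S$.

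Fix $a\in\mathcal N$. If $Sz\in H_a$, then $\langle a,z\rangle>0$ by (i). For the converse, take finitely many nonzero rational generators $z$ of the cone $\{z\geq0\mid\langle a,z\rangle\geq0\}$. If $\langle a,z\rangle>0$, then $Sz\in H_a$ by \eqref{eq:inside}. If $\langle a,z\rangle=0$, choose an integer vector $b$ orthogonal to $z$ and independent of $a$. Write $z=z_1+z_2+z_3$, with each $z_j\in\Gamma'$ close to $z/3$, so that $(a,b,-a-b)$ takes the signs $(+,-,-)$, $(-,+,-)$ and $(-,-,+)$ on $z_1,z_2,z_3$. By \eqref{eq:inside}, the rays through the $Sz_j$ give an admissible triangle. By Lemma~\ref{lem:pencil}, $Sz$ lies in the closure of $H_a$.

Any $z\in\Gamma$ with $\langle a,z\rangle>0$ is a nonnegative combination of the generators, with positive weight on one of the first kind. Since $H_a$ is an open convex cone, $Sz\in H_a$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:compile}}\label{app:compile}

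\subsubsection*{Step 1: Making the unknowns bounded}

Let $q=1+\max_iq_i$ and $B=(-1,1)^q$. For an open convex $A\subseteq\RR^{q_i}$, put
$$\widehat A=\{(t,x)\in B\mid t>0,\ (x_1,\ldots,x_{q_i})/t\in A\}.$$
An open convex $G\subseteq B$ has this form if and only if three conditions hold: $t>0$ on $G$; $y\in G\Leftrightarrow y/2\in G$ for $y\in B$; and membership in $G$ does not depend on the unused coordinates. Indeed, the second condition makes $\bigcup_{j\geq0}2^jG$ an open convex cone that meets $B$ in $G$.

Call a system {\it normal} if its unknowns are open convex subsets of $B$, its variables are blocks $y_1,\ldots,y_r$ ranging over $B$, with $r\geq2$, and its membership atoms all have the form $y_j\in A_i$. The three conditions above are normal rules in two blocks. An original rule in $x\in\RR^p$ becomes a normal rule about the $\widehat A_i$ as follows. Reserve blocks to hold variables $t$ and $\xi\in\RR^p$, and one block $y_\gamma$ for each map $\gamma$. The new rule has the linear hypotheses $t>0$ and $y_\gamma=(t,t\gamma(\xi/t),0,\ldots,0)$. Its conclusion is the original formula, with atoms $t\alpha(\xi/t)>0$ and $y_\gamma\in\widehat A_i$. The two rules are equivalent, since every $x$ equals $\xi/t$ with $t$ so small that all blocks lie in $B$.

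We thus have a normal system whose solutions are the tuples $(\widehat A_i)$, and whose skeleton depends only on the original skeleton. From now on $A_1,\ldots,A_g$ denote its unknowns, and $\varphi$ denotes the conjunction of its rules. In each solution $A_i=\widehat K_i$ for $i\leq M$, and these sets retract onto $K$ through the maps
\begin{equation}\label{eq:dehom}
(t,x)\mapsto(x_1,\ldots,x_k)/t,\qquad y\mapsto\tfrac12(1,y,0,\ldots,0).
\end{equation}

\subsubsection*{Step 2: The signature}

Index the coordinates of $\RR^{q+1}$ by $0,\ldots,q$, and let $\one$ be the all-ones vector. Put $\Omega=(\frac23,\frac43)^{q+1}$ and $v_l=\one+\frac14e_l\in\Omega$ for $0\leq l\leq q$. Choose a rational $\rho\in(0,\frac13)$ so small that $\iota(y)=\one+\rho\cdot(0,y)$ lies in the interior of the cone spanned by the $v_l$ for all $y\in\overline B$. The cone over $\iota(B)$ is
$$C_B=\{u\mid -\rho u_0<u_l-u_0<\rho u_0\ \text{ for } 1\leq l\leq q\},$$
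and the map $\varpi(u)=\big((u_l-u_0)/(\rho u_0)\big)_{l=1}^q$ satisfies $\varpi\circ\iota=\mathrm{id}$. Let $D=r(q+1)$, and write $z=(z_1,\ldots,z_r)\in\RR^D$ in blocks.

We use neurons $U_1,\ldots,U_g$, neurons $W_{ilj}$ for $1\leq i\leq g$, $0\leq l\leq q$, $1\leq j\leq r$, and the neurons of $\HH_{D,T}$. A Boolean combination of rational homogeneous linear inequalities in $z$ can be read as a condition on a codeword, by replacing $\langle a,z\rangle>0$ with ``$H_a$ fires.'' We read $z_1\in C_B$ as the conjunction of the $2q$ strict inequalities displayed above. With this convention, we require the following.
\begin{itemize}
\item[(S0)] The restriction of the code to the neurons of $\HH_{D,T}$ is $\HH_{D,T}$.
\item[(S1)] If $z>0$ and $z_j$ is a multiple of $v_l$, then $W_{ilj}$ fires.
\item[(S2)] If $z=(w_1u,\ldots,w_ru)$ with $u>0$ and $w\in\{1,2,4\}^r$, then $W_{il1},\ldots,W_{ilr}$ all fire or are all silent.
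\item[(S3)] $U_i$ fires if and only if $z_1\in C_B$ and $W_{il1}$ fires for every $l$.
\item[(S4)] If $z$ is a positive multiple of $(\iota(y_1),\ldots,\iota(y_r))$ with all $y_j\in B$, then $\varphi$ holds, where $y_j\in A_i$ is read as ``$W_{ilj}$ fires for every $l$.''
\item[(S5)] If $A_i$ is required to be nonempty, then $U_i$ fires in some codeword.
\end{itemize}
In (S4), the linear atoms of $\varphi$ become homogeneous in $z$ after multiplication by the common zeroth coordinate of the blocks. Conditions (S1)--(S4) forbid certain words, while (S0) and (S5) prescribe whether certain pseudo-monomials lie in $J_\C$. Together they form a signature.

Let $\mathcal N$ be the set of vectors $a$ used in (S1)--(S4), and take $T$ from Proposition~\ref{prop:half}. Then $D$ and $T$ depend only on the skeleton, so there are at most $cg$ neurons.

\subsubsection*{Step 3: Every solution occurs}

Given a solution $(A_i)$, use the model of Section~\ref{sec:half}, which has dimension $N=D-1$. Let $C_i$ be the open cone over $\iota(A_i)$. Let $G_{il}$ be the open convex cone generated by $C_i$ and the open ball of radius $\epsilon$ about $v_l$. We claim that, for small $\epsilon$,
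\begin{equation}\label{eq:meet}
C_B\cap\bigcap_lG_{il}=C_i.
\end{equation}
The inclusion $\supseteq$ is clear. If $u\in\iota(B)\setminus C_i$, there is a linear functional $\psi$ of norm one that vanishes at $u$ and is positive on $C_i$. Since $u$ is a strictly positive combination of the basis $v_0,\ldots,v_q$, we have $\max_l\psi(v_l)>0$. By compactness, this maximum is at least some $\epsilon>0$ independent of $u$ and $\psi$. Then $\psi$ is positive on some $G_{il}$, which therefore misses $u$. This proves \eqref{eq:meet}.

Give $W_{ilj}$ the field $\{z_j\in G_{il}\}$, and give $U_i$ the field $\{z_1\in C_i\}$. Conditions (S0)--(S2) and (S5) are immediate, and (S3) and (S4) follow from \eqref{eq:meet}. The map $z\mapsto\varpi(z_1)$ sends $U_i$ into $A_i$. Its right inverse $y\mapsto(\iota(y),\one,\ldots,\one)$, scaled to lie in the model hyperplane, sends $A_i$ into $U_i$. Composing with \eqref{eq:dehom} gives a retraction onto $K$. This proves (b).

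\subsubsection*{Step 4: Every realization contains a solution}

Take a convex realization of any code with the signature. By (S0), Proposition~\ref{prop:half} supplies $\Phi$ and $S$. By (ii), conditions (S1)--(S4) hold at $Sz$ with their literal meaning, for every $z\in\Gamma$.

Fix $i$ and $l$, and consider the open convex cones $W_j'=\{z>0\mid Sz\in W_{ilj}\}$. By (S1), the closure of $W_j'$ contains every $z\geq0$ with $z_j=0$. Hence $W_j'$ is preserved when we increase coordinates outside block $j$.

For $w\in\{1,2,4\}^r$, let $G^w=\{u>0\mid(w_1u,\ldots,w_ru)\in W_j'\}$. By (S2), this does not depend on $j$. Increasing one entry of $w$ can only enlarge $G^w$, as we see by taking $j$ to be a different index. On the other hand $G^{(1,\ldots,1)}=G^{(4,\ldots,4)}$, since $W'_j$ is a cone. So all the $G^w$ equal a single open convex cone $G_{il}$, and it contains $v_l$.

If $z\in\Omega^r$, then $\frac12z_j\leq z_{j'}\leq2z_j$ for all $j,j'$. Replacing every block other than the $j$th by $\frac12z_j$, or by $2z_j$, gives two points of the form in (S2), one below $z$ and one above it. Each lies in $W_j'$ exactly when $z_j\in G_{il}$. Therefore
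\begin{equation}\label{eq:cyl}
Sz\in W_{ilj}\quad\Longleftrightarrow\quad z_j\in G_{il},\qquad\text{for all } z\in\Omega^r.
\end{equation}
Define $A_i=\{y\in B\mid\iota(y)\in G_{il}\text{ for all }l\}$. These sets are open and convex, and they satisfy the rules by (S4) and \eqref{eq:cyl}. By (S3), the map $y\mapsto S(\iota(y),\one,\ldots,\one)$, scaled to height one, sends $A_i$ into $U_i$. It is projective on $\overline B$ because $S(\Gamma)\subseteq X$.

\subsubsection*{Step 5: The realization projects onto that solution}

Let $\Phi_1$ be the first block of $\Phi$. We show that $\varpi\circ\Phi_1$ maps $U_i$ into $A_i$. Take $p\in U_i$. By (S3) and (i), $u=\Phi_1p$ lies in $C_B$, and we scale $p$ so that $u\in\iota(B)$. Suppose that $u\notin G_{il}$ for some $l$, and write $W=W_{il1}$. Note that $p\in W$.

The segment from $v_l$ to $u$ lies in $\Omega$ and contains a boundary point $u'$ of $G_{il}$. By \eqref{eq:cyl}, the points $S(u',z_2,\ldots,z_r)$ with $z_2,\ldots,z_r\in\Omega$ all lie on the boundary of $W$. Choose a linear functional $\psi$ that is positive on $W$ and vanishes at one of these points. It is nonnegative at all of them, and $\Omega$ is open. Hence $\psi(Sz)=\psi_1(z_1)$ for a linear functional $\psi_1$ with $\psi_1(u')=0$.

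Next let $z^0=(0,\one,\ldots,\one)$. For every right inverse $S'$ of $\Phi$ near $S$, conditions (ii) and (S1) show that $S'z^0$ lies in the closure of $W$. These points fill a neighborhood of $Sz^0$ in $Sz^0+\ker\Phi$. Since $\psi$ is nonnegative on them and $\psi(Sz^0)=0$, the functional $\psi$ vanishes on $\ker\Phi$. Thus $\psi=\psi S\Phi=\psi_1\Phi_1$. It follows that $\psi_1(u)=\psi(p)>0$. We also have $\psi_1(v_l)>0$ by \eqref{eq:cyl}. This contradicts $\psi_1(u')=0$.

So $\varpi\circ\Phi_1$ maps $U_i$ into $A_i$, and it is a left inverse of the map from Step 4. By (S5), the required $A_i$ are nonempty, so $(A_i)$ is a solution. Now compose both maps with \eqref{eq:dehom}. The denominator of the resulting projection is positive on $U_1,\ldots,U_M$, and hence on their convex hull. We obtain a retraction onto a member of $\P$, which proves (a). \qed

\subsection{Proof of Lemma~\ref{lem:open}}\label{app:open}

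Call a set {\it expressible} if it has the form $\{x\mid\exists x'\ \chi(x,x')\}$, where $\chi$ is a Boolean combination of linear atoms and atoms involving only $\Pi$ and $\Theta$. Expressible sets are closed under finite unions, finite intersections, projections and rational affine substitutions. It suffices to show that $O$ is expressible, since the required rule is then $\chi(x,x')\Rightarrow\varphi(x)$.

First, call a function $f$ {\it good} if $\{(x,y)\mid y>f(x)\}$ and $\{(x,y)\mid y<f(x)\}$ are expressible. Rational affine functions are good, and so are sums and rational multiples of good functions. If $f$ is good then so is $f^2$, because
\begin{align*}
y>f^2&\iff\exists z\ \big[-z<f<z\ \text{ and }\ (z,y)\in\Pi\big],\\
y<f^2&\iff y<0\ \text{ or }\ \exists z\geq0\ \big[(f>z\text{ or }f<-z)\ \text{ and }\ (z,y)\notin\Pi\big].
\end{align*}
Since $4fg=(f+g)^2-(f-g)^2$, every rational polynomial is good. Strict rational polynomial inequalities are therefore expressible. So is the inequality $\theta(u)<\delta$, which holds if and only if some $y$ has $(u,y)\in\Theta$ and $(u,y-\delta)\notin\Pi$.

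Now write $O$ as the union of a c.e. family of rational boxes. For $a\in\ZZ^p$ and an integer $b\geq1$, consider the cube $\{x\mid|bx_i-a_i|<1\text{ for all }i\}$. The pairs $(a,b)$ whose cube lies in one of the boxes form a c.e. set, and these cubes cover $O$. The Davis--Putnam--Robinson--Matiyasevich theorem \cite{mat} says that every c.e. set of integer vectors is a projection of the set of integer zeros of an integer polynomial. Let $F_0(u)$, with $u=(a,b,u')$, be such a polynomial for our set, and put $F_i=bx_i-a_i$ for $1\leq i\leq p$. Then
$$x\in O\iff\text{some integer vector $u$ has $|F_i(u,x)|<1$ for all $0\leq i\leq p$}.$$

We pass to real variables by an error estimate in the manner of Richardson \cite{richardson}. By Taylor expansion, there is a positive rational polynomial $L(u,x)$ such that
$$|F_i(u,x)-F_i(\tilde u,x)|\leq L(u,x)\,|u-\tilde u|_\infty\qquad\text{for all $i$, whenever } |u-\tilde u|_\infty\leq1.$$
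We claim that $x\in O$ if and only if there are a real vector $u$ and $\delta\in(0,1)$ with
$$2\theta(u_j)<\delta\ \text{ for all }j,\qquad\pm F_i(u,x)+\delta L(u,x)<1\ \text{ for all } i.$$
An integer witness satisfies these conditions for small $\delta$. Conversely, they place $u$ within $\delta$ of an integer vector, which is then a witness. The conditions are expressible, and hence so is $O$. \qed

\subsection{Proof of Proposition~\ref{prop:program}}\label{app:program}

\noindent{\bf Sketches.} Divide $Q$ into open dyadic cubes of side $2^{-\nu}$. The $\delta$-neighborhood of the boundary of a convex subset of $Q$ has volume $O_k(\delta)$ for $\delta\leq\sqrt k$. So there is an integer $c_k$ such that, for any convex subset of $Q$, the cubes meeting both the set and its complement have total volume at most $c_k2^{-\nu}$.

A {\it sketch} $\kappa$ of resolution $\nu$ marks, for each $i\leq m$, some cubes as {\it inside} and some others as {\it outside}, leaving unmarked a volume of at most $c_k2^{-\nu}$. An arrangement $K$ {\it fits} $\kappa$ if each $K_i$ contains its inside cubes and misses its outside cubes. There are finitely many sketches of each resolution, and every arrangement fits at least one of them.

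Let $\OO$ be a rational ball with center $P$ and radius $\epsilon$, and let $\kappa_i$ be the union of the inside cubes for $i$. We say that $\kappa$ {\it lies in} $\OO$ if
$$\sum_{i\leq m}\vol(\kappa_i\,\triangle\,P_i)+mc_k2^{-\nu}<\epsilon.$$
This is decidable. If $\kappa$ lies in $\OO$, then every arrangement that fits $\kappa$ belongs to $\OO$. Conversely, if $K\in\OO$, then every sufficiently fine sketch that $K$ fits lies in $\OO$.
\medskip

\noindent{\bf A fixed set of clauses.} We use unknowns $K_1,\ldots,K_M\subseteq\RR^k$, $E\subseteq\RR$ and $Y\subseteq\RR^2$. We impose rules saying that $K_i\subseteq Q$, that $K_{m+1},\ldots,K_M$ are the slabs, and that $E\subseteq(0,\infty)$. We require $E$ to be nonempty.

For a program $\omega$, let $\omega^*$ be the string obtained by doubling each bit and appending $01$. No such string is a prefix of another. Write ``$Y_j=1$'' for the literal $I_j\subseteq Y$, and ``$Y_j=0$'' for $I_j\cap Y=\emptyset$. Take a Boolean variable $b_\kappa$ for each sketch, and consider the following clauses.
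\begin{itemize}
\item[(C1)] For each $\nu$, the disjunction of the $b_\kappa$ over all sketches of resolution $\nu$.
\item[(C2)] $\neg b_\kappa\vee(\beta\subseteq K_i)$ for each inside cube $\beta$ of $\kappa$ for $i$, and $\neg b_\kappa\vee(\beta\cap K_i=\emptyset)$ for each outside cube.
\item[(C3)] For each program $\omega$, each pair $(t,\OO)$ that it enumerates, and each sketch $\kappa$ lying in $\OO$,
$$\neg b_\kappa\ \vee\ \big((t,t+1)\cap E=\emptyset\big)\ \vee\bigvee_{0\leq j<|\omega^*|}\big(Y_j=1-\omega_j^*\big).$$
\end{itemize}
This set is c.e. and depends only on $k$ and $m$. Lemma~\ref{lem:clauses} converts it into a fixed system.
\medskip

\noindent{\bf Storing the program.} Now let $\omega$ be a description of $\P$ of length $\ell$, and put $h=\lceil\log_2(|\omega^*|+1)\rceil$. Add $h$ unknown subsets of $\RR^2$. For $x\in\RR^2$, let $\#(x)\in\{0,\ldots,2^h-1\}$ be the number whose binary digits record which of these sets contain $x$. By Lemma~\ref{lem:open}, the following are rules:
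\begin{align*}
&\#(x)=0&&\text{for } x\in I_0,\\
&\#(x')=\min\{\#(x)+1,\,2^h-1\}&&\text{for }(x,x')\in\textstyle\bigcup_jI_j\times I_{j+1},\\
&x\in Y\iff\text{digit $\#(x)$ of $\omega^*00\cdots$ is }1&&\text{for } x\in\textstyle\bigcup_jI_j.
\end{align*}
Their Boolean structure depends on $\omega$, but their skeleton does not. They force $\#=\min\{j,2^h-1\}$ on $I_j$. Hence they force ``$Y_j=0$'' or ``$Y_j=1$'' according to the $j$th digit of $\omega^*00\cdots$. They have a solution by \eqref{eq:bits}. The whole system has $M+h+5$ unknowns.
\medskip

\noindent{\bf Verification.} Suppose $K\in\P_t$. Take $E=(t,t+1)$, and make $b_\kappa$ true exactly when $K$ fits $\kappa$. Then (C1) and (C2) hold. A clause (C3) for a program other than $\omega$ holds by one of its $Y$-literals. A clause for $\omega$ and an index other than $t$ holds by its $E$-literal. In the remaining clauses $K\notin\OO$, so $K$ does not fit $\kappa$ and $\neg b_\kappa$ holds. Thus $K$ occurs in a solution.

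Conversely, take a solution and a satisfying truth assignment. The nonempty open set $E\subseteq(0,\infty)$ meets some interval $(t,t+1)$. Suppose $K\notin\P_t$, so that $K\in\OO$ for a pair $(t,\OO)$ enumerated by $\omega$. By (C1) and (C2), at every resolution $K$ fits a sketch $\kappa$ with $b_\kappa$ true. At a fine enough resolution this sketch lies in $\OO$. Every literal of the corresponding clause (C3) is then false, a contradiction. Hence $K\in\P_t\subseteq\P$. \qed

\subsection{Proof of Proposition~\ref{prop:converse}}\label{app:converse}

A neuron that never fires has an empty field. If it is a reference neuron, then $\P(\C)=\emptyset$. If it is neuron $i\leq m$, then $K_i=\emptyset$ throughout $\P(\C)$. We set such neurons aside, and let indices range over the others.

For integers $d,t\geq1$, consider the following data:
\begin{itemize}
\item nonempty compact convex sets $V_i\subseteq[-t,t]^d$, one for each neuron;
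\item nonempty compact convex sets $L_i\subseteq\overline Q$ for $i\leq M$, equal to the closed slabs for $i>m$;
\item affine maps $(a,b):\RR^d\to\RR^k\times\RR$ and $(a',b'):\RR^k\to\RR^d\times\RR$, with coefficients in $[-t,t]$.
\end{itemize}
These data form an effectively compact space. Put $U_i=\inte V_i$, $K_i=\inte L_i$, $\pi=a/b$ and $s=a'/\max\{b',1\}$. If $h_V$ is the support function of a compact convex set $V$, then the distance from $p$ to the complement of $V$ is
$$\delta(p,V)=\max\Big\{0,\ \min_{|u|=1}\big(h_V(u)-\langle u,p\rangle\big)\Big\}.$$
This is a computable function of $(p,V)$, and $\delta_i(p)=\delta(p,V_i)$. Let $Z_{d,t}$ be the set of data satisfying the conditions below, where $p$ ranges over $[-t,t]^d$ and $y$ over $\overline Q$.
\begin{itemize}
\item[(Z1)] For each nonzero codeword, some $p$ has $\delta_i(p)\geq1/t$ for $i$ in its support and $\delta_i(p)=0$ for all other $i$.
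\item[(Z2)] If $\sigma\neq\emptyset$ is not the support of a codeword, then $2t^2d\,\max_{j\notin\sigma}\delta_j(p)\geq\min_{i\in\sigma}\delta_i(p)$ for all $p$.
\item[(Z3)] For all $y$, $b'(y)\geq1$ and $a(s(y))=b(s(y))\,y$. For some $y$, $b(s(y))\geq1$.
\item[(Z4)] For $i\leq M$ and all $p$, either $\delta_i(p)=0$, or $b(p)\geq0$ and $a(p)\in b(p)L_i$.
\item[(Z5)] For $i\leq M$ and all $y$, either $\delta(y,L_i)=0$ or $s(y)\in V_i$. Also, some $y$ has $\delta(y,L_i)\geq1/t$ and $\delta_i(s(y))\geq1/t$.
\end{itemize}
The sets $Z_{d,t}$ are effectively closed, uniformly in $\C$, $d$ and $t$. So are their images in $\A$ under the computable map sending the data to $K$. We show that the union of these images is $\P(\C)$.

Suppose a realization of $\C$ in $\RR^d$ retracts onto $K$. Intersect its fields with an open cube containing $s(\overline Q)$ and a point for each nonzero codeword. This changes neither the nonzero codewords nor the retraction. Let $V_i$ and $L_i$ be the closures of $U_i$ and $K_i$. After rescaling numerators and denominators, (Z1) and (Z3)--(Z5) hold for large $t$. By (Z1), every nonempty intersection of fields contains a ball of radius $1/t$. For $\sigma$ as in (Z2) we have $\bigcap_{i\in\sigma}U_i\subseteq\bigcup_{j\notin\sigma}U_j$. Apply Lemma~\ref{lem:lebesgue} with $\varepsilon=1/t$, $R=2td$ and any positive $r<\min_{i\in\sigma}\delta_i(p)$. This gives (Z2).

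Conversely, take data in $Z_{d,t}$. By (Z1) and (Z2), the $U_i$ have exactly the nonzero codewords of $\C$. They realize $\C$ with $X=\RR^d$ if $\C$ contains the zero word, and with $X=\bigcup_iU_i$ otherwise.

Let $y_i$ be the point supplied by (Z5). Every other point of $K_i$ lies strictly between $y_i$ and a point of $K_i$. Since $s(y_i)\in U_i$ and $s(K_i)\subseteq V_i$, it follows that $s(K_i)\subseteq U_i$. The affine function $b$ is not identically zero and is nonnegative on the open sets $U_1,\ldots,U_M$. It is therefore positive on them and on their convex hull, and (Z3) gives $\pi\circ s=\mathrm{id}$ on $Q$. The image of $\pi$ thus contains an open set, so its homogeneous matrix has rank $k+1$ and $\pi$ is an open map. By (Z4) we have $\pi(U_i)\subseteq L_i$, and hence $\pi(U_i)\subseteq K_i$. The realization retracts onto $K$, so $K\in\P(\C)$. \qed

\end{document}
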